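\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem*{definition*}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Simplex Bisection Learns Halfspaces\\ at Half a Bit per Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{ABSTRACT}
Kelner's Version Space Minimizer learns a halfspace in $\R^n$ with membership queries, by keeping the version space a simplex and bisecting its longest edge. We ask how many labels it costs to keep the version space a simplex. For a uniformly random target and error $\epsilon\ge n^{-1/2}$, the cost is a factor of two. Every learner that starts from the coordinate queries, and then only splits its simplex into two simplices, needs $2n\log_2(1/\epsilon)-O(n)$ labels on average, whereas $n\log_2(1/\epsilon)+O(n)$ suffice without this restriction. We prove that longest edge bisection attains the lower bound up to $O(n)$ labels, and that the range of $\epsilon$ is best possible. The lower bound comes from a Kraft inequality for squared polar sines. It also shows that subdividing a regular simplex by edge cuts can require about the square of the number of pieces that volume predicts.

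\section{INTRODUCTION}
A learner with membership queries has to store the hypotheses that are still consistent with its labels, and to find a query that divides them evenly. Kelner \cite{kelner} does both with a simplex. His algorithm queries the $n$ coordinate vectors, which places the target on one facet of the L1 unit sphere, and then repeatedly bisects the longest edge. His analysis guarantees error $\epsilon$ after $4.82\,n\log_2(\sqrt n/\epsilon)+O(n)$ labels.

Each of these queries halves the volume of the simplex exactly. One may therefore expect the algorithm to be much better than its analysis, and to need about $n\log_2(1/\epsilon)$ labels on a typical target. Failing that, one may expect a better choice of edges, or of cut points, to reach this number. We show that in high dimension both expectations are wrong, and we find the right number.

Our contributions are the following.
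\begin{enumerate}
\item With a new stopping threshold and a reweighted output, the same queries learn a random target to error $\epsilon$ with $O(n\log(1/\epsilon))$ labels, for all $n$ and $\epsilon$. For $\epsilon\ge n^{-1/2}$ the expected number is at most $2n\log_2(1/\epsilon)+O(n)$ (Theorem \ref{upper}). After a random rotation this holds for every fixed target.
\item The constant $2$ cannot be lowered by any adaptive choice of edges, cut points, stopping time or output (Theorem \ref{lower}). In this range a label thus buys half a bit of accuracy in one coordinate, and the longest edge rule is optimal among all rules that preserve the simplex.
\item A learner of this kind that is accurate on every target, with no failure probability, needs $n\log_2 n-3n$ labels even for error $1/4$ (Corollary \ref{worst}). So the $n\log n$ term in \cite{kelner} is necessary for the guarantee given there.
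\item Cutting the regular simplex $\mathrm{conv}(e_1,\dots,e_n)$ along edges into pieces of diameter $\delta$ takes at least $\frac14(\delta+2/\sqrt n)^{-2n}$ pieces (Corollary \ref{mesh}). Comparing volumes gives only $(\sqrt2/\delta)^{n-1}$.
\end{enumerate}

\section{RELATED WORKS}

\subsection*{QUERY LEARNING OF HALFSPACES}
Under the uniform distribution, $\Omega(n\log(1/\epsilon))$ labels are necessary \cite{dkm}. Bounds of this order, up to logarithmic terms, are known for perceptron and margin based algorithms \cite{dkm,bl}, and for query synthesis by reduction to two dimensions \cite{chk}. The method of \cite{agz} replaces the version space by an ellipsoid. Our subject is the exact price of using a simplex, which none of these works considers. The closest earlier result is the upper bound of \cite{kelner}. We know of no earlier lower bound that separates simplex based learners from general ones.

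\subsection*{BISECTION OF SIMPLICES}
Kearfott \cite{kearfott} proved that longest edge bisection shrinks the diameter by a factor $\sqrt3/2$ in every $n$ steps. For triangles, Stynes \cite{stynes} obtained the optimal asymptotic rate. Recent work shows that the shapes can degenerate in dimension three and higher \cite{korotov,aks}. The shapes produced from a regular simplex are studied in \cite{aparicio}, with a view to branch and bound. Maubach's rule \cite{maubach} chooses the edges combinatorially and avoids degeneration.

We follow the branch that contains a random point, with constants that do not depend on the dimension. Along this branch, $n$ steps shrink the diameter by $1/\sqrt2$ on average until it reaches $n^{-1/2}$, and by at least $3/4$ on average afterwards.

Our tools include Kearfott's observation about midpoints, the polar sine \cite{eriksson}, the Cram\'er--Rao argument, the Brascamp--Lieb inequality \cite{brascamp}, and standard facts about entropy \cite{ct}. The output we use is an analytic center in the sense of \cite{sonnevend}, taken in the dual cone of the version space.

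\section{PRELIMINARIES AND NOTATION}
Let $n\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $d(S)$ for the diameter of $S$, and $D^{L1}$ for the L1 unit sphere. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. Inequalities between vectors are coordinatewise.

The target is $w^*\in D^{L1}$, and a query $x$ returns $\mathrm{sign}(x\cdot w^*)$. Test points are uniform on the Euclidean unit sphere, so a hypothesis at angle $\theta$ from $w^*$ has error $\theta/\pi$. Unless stated otherwise, the direction of the target is uniformly random:
\[
w^*=w/\|w\|_1,\qquad w\sim N(0,I_n).
\]
A learner has \emph{accuracy} $\epsilon$ if the mean square of its error is at most $\epsilon^2$. We denote by $Q$ the total number of labels it uses.

\begin{definition*}
A \emph{simplicial learner} first queries $e_1,\dots,e_n$, and takes as its simplex the facet of $D^{L1}$ that contains $w^*$. In each later step it chooses an edge $ab$ of its simplex and an interior point $m$ of that edge. It queries a normal to the hyperplane spanned by $m$ and the other $n-2$ vertices, and keeps the part that contains $w^*$. Thus $m$ replaces $a$ or $b$. The choices may be adaptive and randomized, and the stopping time and the output are arbitrary.
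\end{definition*}

These are all the queries that split a simplex into two simplices. Indeed, suppose a hyperplane has $r\ge1$ vertices strictly on one side and $s\ge1$ strictly on the other. The two parts then have $n+(r-1)s$ and $n+(s-1)r$ vertices.

When we study one facet, we change the signs of the coordinates so that it becomes $\mathrm{conv}(e_1,\dots,e_n)$. The vertices $a_1,\dots,a_n$ of the current simplex $S$ are then linearly independent probability vectors. In particular $a_i\cdot a_j\ge0$. We write
\[
w=\sum_{i=1}^n\lambda_ia_i,\qquad \lambda_i\ge0,
\]
and call $\lambda_i$ the \emph{coefficient} of $a_i$. Given the labels so far, $w$ is a Gaussian conditioned on the cone over $S$, so $\lambda$ has density proportional to $e^{-\|w\|^2/2}$ on $\R_+^n$. Let $\E_S$ be expectation under this law. For a polynomial $f$, the integral of $\partial_i(\lambda_ife^{-\|w\|^2/2})$ over $\R_+^n$ vanishes. Hence
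\begin{equation}\label{parts}
\E_S[f\zeta_i]=\E_S[\lambda_i\,\partial_if],\qquad\text{where }\zeta_i=\lambda_i\,a_i\cdot w-1 .
\end{equation}
Taking $f=1$ gives
\begin{equation}\label{unit}
\E_S[\lambda_i\,a_i\cdot w]=1 .
\end{equation}

\section{ALGORITHM}
We keep the queries of \cite{kelner} and make two changes. We stop at diameter $\pi\epsilon$, where the analysis of \cite{kelner} stops at $\pi\epsilon/(2\sqrt n)$. We also replace the average of the vertices by a weighted average.

The \emph{balanced center} of $S$ is the maximizer $u$ of the strictly concave function $\sum_i\ln(a_i\cdot u)-\frac n2\|u\|^2$ on the open cone where all $a_i\cdot u>0$. The maximizer exists, since the function tends to $-\infty$ at the boundary and at infinity. Setting the gradient to zero gives
\begin{equation}\label{center}
u=\frac1n\sum_{i=1}^n\frac{a_i}{a_i\cdot u},
\end{equation}
and taking the inner product with $u$ gives $\|u\|=1$. Finding $u$ is a convex problem and uses no labels.

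\medskip
\begin{algorithm}[H]
\KwIn{accuracy $\epsilon\in(0,1/4]$}
Query $e_1,\dots,e_n$, and let $S$ be the facet of $D^{L1}$ that contains $w^*$\;
\While{$d(S)>\pi\epsilon$}{
Choose a longest edge of $S$, with any tie breaking, and let $m$ be its midpoint\;
Query a normal to the span of $m$ and the vertices not on that edge\;
Replace $S$ by the half that agrees with the label\;
}
\Return the balanced center of $S$
\caption{Version Space Minimizer with the balanced center}
\end{algorithm}

\section{LABEL BOUND ANALYSIS}

\begin{theorem}[Label Bound On A Random Target]\label{upper}
Algorithm 1 has accuracy $\epsilon$, and it always uses $Q\le4.82\,n\log_2(1/\epsilon)$ labels. Moreover,
\[
\E Q\le
\begin{cases}
2n\log_2(1/\epsilon)+O(n), & \epsilon\ge n^{-1/2},\\[3pt]
n\log_2n+2.41\,n\log_2\dfrac1{\epsilon\sqrt n}+O(n), & \epsilon<n^{-1/2}.
\end{cases}
\]
\end{theorem}

To obtain the same guarantees for a fixed target, run the algorithm in a uniformly random orthonormal basis.

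The constant $2$ has a simple explanation. As long as the vertices are much longer than the target, a longest edge usually joins two nearly orthogonal vertices of nearly equal norm. Its midpoint has half of their squared norm. So $n$ steps halve the \emph{squared} diameter. Most of the proof consists in showing that only $O(n)$ steps behave differently.

We first relate the error to the diameter. Bounding the angle for every point of the simplex loses a factor $\sqrt n$, and the next lemma shows that nothing is lost on average.

\begin{lemma}\label{error}
Let $\theta$ be the angle between $w$ and the balanced center $u$ of $S$. Then $\E_S\tan^2\theta\le d(S)^2$.
\end{lemma}

\begin{proof}
Put $b_i=a_i/(a_i\cdot u)$. These points lie in the hyperplane tangent to the unit sphere at $u$, and by \eqref{center} their average is $u$. The point $y=w/(w\cdot u)$ lies in $\mathrm{conv}(b_1,\dots,b_n)$ and satisfies $\|y-u\|=\tan\theta$. Its density is proportional to $(1+\|y-u\|^2)^{-n/2}$.

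This density decreases with $\|y-u\|$. By Chebyshev's association inequality, $\E_S\|y-u\|^2$ is at most its value under the uniform law on the same simplex. That is,
\begin{equation}\label{variance}
\E_S\tan^2\theta\le\frac1{n(n+1)}\sum_i\|b_i-u\|^2 .
\end{equation}
By \eqref{center}, the point $u/\|u\|_1$ belongs to $S$, so $a_i$ is within $d(S)$ of the line $\R u$. Since $\|b_i-u\|$ is the distance from $b_i$ to this line, $\|b_i-u\|\le d(S)/(a_i\cdot u)$.

Every coordinate $u_l$ is positive, by \eqref{center} and linear independence. As $a_i$ is a probability vector, Jensen's inequality gives $1/(a_i\cdot u)\le\sum_la_{il}/u_l$. Using \eqref{center} once more,
\[
\sum_i\frac1{(a_i\cdot u)^2}\le\sum_l\frac1{u_l}\sum_i\frac{a_{il}}{a_i\cdot u}=\sum_l\frac{nu_l}{u_l}=n^2 .
\]
Substituting in \eqref{variance} proves the lemma.
\end{proof}

We now count bisections. Let $S_0$ be the facet, let $S_t$ be the simplex after $t$ bisections, and put $d_t=d(S_t)$. The sequence $d_t$ is nonincreasing and $d_0^2=2$. Step $t$ cuts an edge $ab$ of $S_t$ at its midpoint $m_t$. If $\lambda_a\ge\lambda_b$, then
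\[
\lambda_aa+\lambda_bb=(\lambda_a-\lambda_b)a+2\lambda_bm_t .
\]
So the new vertex receives the coefficient $\mu_t=2\min(\lambda_a,\lambda_b)$, each endpoint loses $\mu_t/2$, and the other coefficients are unchanged. We will also use the identity
\begin{equation}\label{median}
\|m_t-y\|^2=\tfrac12\|a-y\|^2+\tfrac12\|b-y\|^2-\tfrac14d_t^2\qquad(y\in\R^n).
\end{equation}

A \emph{window} is a run of consecutive steps, starting at some $t_0$, in which $d_t^2>\frac34d_{t_0}^2$. The following lemma is Kearfott's argument \cite{kearfott}.

\begin{lemma}\label{window}
Every step of a window cuts an edge between two vertices of $S_{t_0}$. A window has at most $n-1$ steps, and the sum of $\mu_tm_t$ over these steps is at most $w$.
\end{lemma}

\begin{proof}
By \eqref{median}, the squared distance from $m_t$ to any point of $S_t$ is at most $\frac34d_t^2\le\frac34d_{t_0}^2$. So $m_t$ is not an endpoint of a later cut in the window. Each step therefore needs two vertices of $S_{t_0}$ and removes one of them. The new vertices keep their coefficients until the window ends, which gives the last claim.
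\end{proof}

The next lemma converts a bound on coefficients into a bound on the number of steps.

\begin{lemma}\label{count}
Let $J$ be a set of steps such that membership of $t$ in $J$ is determined by $S_0,\dots,S_t$ and the edge cut at step $t$. Then
\[
\E|J|=\E\sum_{t\in J}\mu_t\,m_t\cdot w .
\]
\end{lemma}

\begin{proof}
Condition on the run up to and including the label of step $t$. This determines whether $t\in J$. The point $m_t$ is a vertex of $S_{t+1}$ with coefficient $\mu_t$, so $\mu_tm_t\cdot w$ has conditional mean $1$ by \eqref{unit}. Now sum over $t$.
\end{proof}

Fix $\delta\in[n^{-1/2},1]$, and let $T$ be the first time with $d_T\le\delta$. For $k\ge100$ put
\[
g_k=\frac{\delta^2}2\Big(\frac k{100}\Big)^6 .
\]
A step $t<T$ belongs to \emph{phase} $k$ if $g_k<d_t^2/2\le g_{k+1}$. Each phase is a window, because $g_{k+1}/g_k<4/3$. In phase $k$, a vertex $a$ is \emph{tall} if $\|a\|^2>g_{k+2}$. A step is \emph{exceptional} if its edge has a tall endpoint, and \emph{ordinary} otherwise.

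\begin{lemma}\label{exceptional}
The set $J$ of exceptional steps satisfies $\E|J|=O(n)$.
\end{lemma}

\begin{proof}
Consider a nonempty phase $k$, with first step $t_0$ and set of exceptional steps $J_k$. Let $\Lambda$ be the total coefficient of the tall vertices of $S_{t_0}$. If $\Lambda>0$, put $\omega_i=\lambda_i/\Lambda$ on the tall vertices and $\omega_i=0$ on the others. Then $0\le\sum_i\omega_ia_i\le w/\Lambda$, and so
\[
g_{k+1}\ge\frac12\sum_{i,j}\omega_i\omega_j\|a_i-a_j\|^2
=\sum_i\omega_i\|a_i\|^2-\Big\|\sum_i\omega_ia_i\Big\|^2
\ge g_{k+2}-\frac{\|w\|^2}{\Lambda^2}.
\]
Since $g_{k+2}-g_{k+1}\ge\delta^2k^5/C$, we get $\Lambda\le C\|w\|\,\delta^{-1}k^{-5/2}$.

Let $v=\sum_{t\in J_k}\mu_tm_t$. By Lemma \ref{window}, $0\le v\le w$, and each step of $J_k$ takes $\mu_t/2$ from a tall vertex of $S_{t_0}$. Hence $\|v\|_1=\sum_{t\in J_k}\mu_t\le2\Lambda$. By Cauchy--Schwarz,
\[
v\cdot w\le\Big(\sum_lv_l\Big)^{1/2}\Big(\sum_lv_lw_l^2\Big)^{1/2}
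\le C\,\delta^{-1/2}k^{-5/4}\,\|w\|^{1/2}\,\|w\|_3^{3/2}.
\]
The series $\sum_kk^{-5/4}$ converges. Also $\E\big[\|w\|^{1/2}\|w\|_3^{3/2}\big]\le(\E\|w\|\cdot\E\|w\|_3^3)^{1/2}\le Cn^{3/4}$. Lemma \ref{count} now gives $\E|J|\le Cn^{3/4}\delta^{-1/2}\le Cn$.
\end{proof}

\begin{lemma}\label{depth}
$\E T\le2n\log_2(1/\delta)+O(n)$.
\end{lemma}

\begin{proof}
Let $\Psi_t$ be the sum of $\log_2\|a\|^2$ over the vertices $a$ of $S_t$, so that $\Psi_0=0$. If step $t$ cuts $ab$, then $a\cdot b\ge0$ implies
\[
\|a\|^2+\|b\|^2\ge d_t^2,\qquad \|m_t\|^2\ge d_t^2/4 .
\]
As $d_t$ is nonincreasing, every vertex of $S_t$ has squared norm at least $d_t^2/4$. For the same reason every vertex of $S_T$ has squared norm at least $\delta^2/4$. Thus
\begin{equation}\label{psilow}
\Psi_T\ge-2n\log_2(1/\delta)-2n .
\end{equation}

Consider an ordinary step of phase $k$. Put $h=d_t^2/2$ and $\eta=14/k$, and note that $g_{k+2}\le(1+\eta)g_k$. Both endpoints have squared norm at most $(1+\eta)h$. The two squared norms add up to at least $2h$, so each is at least $(1-\eta)h$. By \eqref{median} with $y=0$, we have $\|m_t\|^2\le(\frac12+\eta)h$. Whichever endpoint is removed,
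\[
\Psi_{t+1}-\Psi_t\le\log_2\frac{1/2+\eta}{1-\eta}\le-1+\frac{70}k .
\]
Over the phases with $100\cdot2^j\le k<100\cdot2^{j+1}$, the value $d_t^2$ changes by a factor of at most $64<(4/3)^{15}$. By Lemma \ref{window} these phases contain at most $15n$ steps. Summing over $j\ge0$, the terms $70/k$ contribute at most $21n$ in total.

Now assume that $\|w^*\|\le2/\sqrt n$. Since $w^*\in S_t$, every step $t<T$ has $\|m_t\|\le\|w^*\|+d_t\le3d_t$. An exceptional step therefore increases $\Psi$ by at most $\log_236<6$. Altogether $\Psi_T\le-(T-|J|)+21n+6|J|$, and \eqref{psilow} gives
\[
T\le2n\log_2(1/\delta)+23n+7|J| .
\]

The assumption holds whenever $\|w\|_1\ge0.7n$ and $\|w\|^2\le1.5n$. By Chebyshev's inequality it fails with probability $O(1/n)$. Lemma \ref{window} gives $T=O(n\log n)$ in every run, so the failure contributes $O(\log n)$ to $\E T$. Lemma \ref{exceptional} completes the proof.
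\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The final simplex has diameter at most $\pi\epsilon$, and $\theta\le\tan\theta$. So Lemma \ref{error} gives accuracy $\epsilon$. By Lemma \ref{window},
\[
Q\le n+(n-1)\Big\lceil\log_{4/3}\frac2{\pi^2\epsilon^2}\Big\rceil\le2n\log_{4/3}\frac1\epsilon\le4.82\,n\log_2\frac1\epsilon .
\]
If $\pi\epsilon\ge n^{-1/2}$, Lemma \ref{depth} with $\delta=\pi\epsilon$ gives the stated bound on $\E Q$ in either case of the theorem. Otherwise we apply Lemma \ref{depth} with $\delta=n^{-1/2}$, and bound the remaining steps by Lemma \ref{tail} in the appendix.
\end{proof}

\begin{remark}
If the target is instead uniform on $D^{L1}$, the plain average $c$ of the vertices is already a good output. The target is then uniform on $S$, so $\E\|w^*-c\|^2\le d(S)^2/(2n+2)$. Since $\|w^*\|\ge n^{-1/2}$, this gives $\E\sin^2\theta\le d(S)^2/2$. By Lemma \ref{window}, $O(n\log(1/\epsilon))$ labels suffice in that setting too.
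\end{remark}

\section{LOWER BOUND ANALYSIS}

\begin{theorem}[Label Bound For Every Simplicial Learner]\label{lower}
Let $\theta$ be the angle between a random target and the output of a simplicial learner. Then
\[
\E\sin^2\theta\ \ge\ \frac12\,2^{-\E Q/n}-\frac1n .
\]
In particular, accuracy $\epsilon\ge n^{-1/2}$ requires $\E Q\ge2n\log_2(1/\epsilon)-5n$.
\end{theorem}

The proof rests on the quantity
\[
F(S)=\frac{\det(a_1,\dots,a_n)^2}{\|a_1\|^2\cdots\|a_n\|^2},
\]
the squared polar sine of the cone over $S$. Each facet of $D^{L1}$ has $F=1$. Volume is proportional to the determinant, and it is additive under cuts. The factor two arises because the \emph{square} of the determinant, normalized as above, cannot increase in total.

\begin{lemma}[Kraft Inequality]\label{kraft}
If one step splits $S$ into $S'$ and $S''$, then $F(S')+F(S'')\le F(S)$. Consequently, the possible final simplices of a deterministic simplicial learner satisfy $\sum F(S)\le1$ within each facet, and $\sum F(S)\le2^n$ in total.
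\end{lemma}

\begin{proof}
Let the cut point be $m=\alpha a+(1-\alpha)b$. Replacing $a$ by $m$ multiplies the determinant by $\alpha$, and replacing $b$ by $m$ multiplies it by $1-\alpha$. Therefore
\[
\frac{F(S')+F(S'')}{F(S)}=\frac{\alpha^2\|a\|^2+(1-\alpha)^2\|b\|^2}{\|m\|^2}\le1,
\]
because $a\cdot b\ge0$. Induction proves the claim for the final simplices reached within any given number of steps, and we let that number grow.
\end{proof}

We next show that a likely simplex with small $F$ leaves a large error, whatever the learner outputs.

\begin{lemma}\label{cell}
Let $p(S)$ be the probability that $w^*\in S$. For any unit vector $u$, the angle $\theta$ between $u$ and $w$ satisfies
\[
\E_S\sin^2\theta+\frac1n\ \ge\ \frac\pi e\left(\frac{p(S)^2}{F(S)}\right)^{1/n}.
\]
\end{lemma}

\begin{proof}
Put $\ell_i=\|a_i\|\,\E_S\lambda_i$, and let $\Sigma$ be the covariance matrix of $w$ under $\E_S$. We first apply the Cram\'er--Rao argument to the functions $\zeta_i$. They have mean zero by \eqref{unit}. Taking $f=\zeta_j$ in \eqref{parts} gives
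\[
\E_S[\zeta_i\zeta_j]=\mathbf 1_{\{i=j\}}+B_{ij},\qquad B_{ij}=\E_S[\lambda_i\lambda_j]\;a_i\cdot a_j .
\]
The symmetric matrix $B$ has nonnegative entries, and its row sums equal $1$ by \eqref{unit}. So the Gram matrix of the $\zeta_i$ has operator norm at most $2$. It follows that
\[
\sum_i\big(\E_S[f\zeta_i]\big)^2\le2\,\mathrm{Var}_S(f)
\]
for every polynomial $f$. For the coordinate $f=w_l$, equation \eqref{parts} gives $\E_S[f\zeta_i]=a_{il}\E_S\lambda_i$. Summing over $l$, we obtain $\sum_i\ell_i^2\le2\operatorname{tr}\Sigma$.

A standard Gaussian conditioned on a convex set has variance at most $1$ in every direction \cite{brascamp}. We use this in the direction $u$. The component of $w$ orthogonal to $u$ has length $\|w\|\sin\theta$. Conditioning on a cone leaves $\|w\|$ independent of the direction of $w$, with $\E_S\|w\|^2=n$. Hence
\begin{equation}\label{cr}
\frac12\sum_i\ell_i^2\le\operatorname{tr}\Sigma\le1+n\,\E_S\sin^2\theta .
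\end{equation}

We now bound the $\ell_i$ from below. The differential entropy of $w$ under $\E_S$ equals $\ln p(S)+\frac n2\ln(2\pi e)$. It also equals the entropy of $\lambda$ plus $\ln|\det(a_1,\dots,a_n)|$. Entropy is subadditive, and a nonnegative variable with mean $s$ has entropy at most $\ln(es)$ \cite{ct}. Therefore
\[
p(S)\,(2\pi e)^{n/2}\le e^n\sqrt{F(S)}\,\prod_i\ell_i .
\]
By the inequality of arithmetic and geometric means,
\[
\frac1n\sum_i\ell_i^2\ge\frac{2\pi}e\left(\frac{p(S)^2}{F(S)}\right)^{1/n}.
\]
Together with \eqref{cr}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We may assume $\E Q<\infty$. By convexity of $q\mapsto2^{-q/n}$, we may also fix the learner's randomness. The label sequences that lead to the final simplices form a prefix code, so Shannon's bound \cite{ct} gives
\[
\sum_Sp(S)\log_2p(S)\ge-\E Q .
\]
By Jensen's inequality and Lemma \ref{kraft},
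\[
\sum_Sp(S)\log_2\frac{p(S)}{F(S)}\ge-\log_2\sum_SF(S)\ge-n .
\]
Average Lemma \ref{cell} over $S$, and apply Jensen's inequality to the exponential function. The two bounds above give
\[
\E\sin^2\theta+\frac1n\ge\frac\pi e\,2^{-(\E Q+n)/n}\ge\frac12\,2^{-\E Q/n}.
\]
For accuracy $\epsilon\ge n^{-1/2}$ the left side is at most $11\epsilon^2$, and $\log_222<5$.
\end{proof}

The Kraft inequality has two further consequences, which involve no random target.

\begin{corollary}\label{worst}
A deterministic simplicial learner that has error at most $1/4$ on every target uses at least $n\log_2n-3n$ labels on some target.
\end{corollary}

\begin{proof}
Suppose it always uses at most $q$ labels. The cone over a final simplex $S$ lies within angle $\pi/4$ of the output. Its intersection with the unit ball is therefore contained in
\[
\Big\{\sum_ic_i\,a_i/\|a_i\|\ :\ c_i\ge0,\ \sum_ic_i\le\sqrt2\Big\},
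\]
which has volume $2^{n/2}\sqrt{F(S)}/n!$. These sets cover the unit ball, whose volume is at least $(2/\sqrt n)^n$. By Cauchy--Schwarz and Lemma \ref{kraft}, $\sum_S\sqrt{F(S)}\le2^{(q+n)/2}$. Thus $2^{q/2}\ge n!\,n^{-n/2}\ge(\sqrt n/e)^n$.
\end{proof}

\begin{corollary}\label{mesh}
Divide $\mathrm{conv}(e_1,\dots,e_n)$ into $N$ simplices of diameter at most $\delta$, by repeatedly splitting a piece into two simplices. Then $N\ge\frac14(\delta+2/\sqrt n)^{-2n}$.
\end{corollary}

\begin{proof}
A uniform point of the simplex has mean squared norm $2/(n+1)$. So the pieces that contain a point of norm at most $2/\sqrt n$ cover at least half of the volume. Such a piece $S$ has relative volume
\[
|\det(a_1,\dots,a_n)|\le(\delta+2/\sqrt n)^n\sqrt{F(S)} .
\]
Finally, $\sum_S\sqrt{F(S)}\le\sqrt N$ by Lemma \ref{kraft} and Cauchy--Schwarz.
\end{proof}

\begin{remark}
The range $\epsilon\ge n^{-1/2}$ in Theorem \ref{lower} is best possible up to a constant factor. Consider the Kuhn simplex $\{1\ge y_1\ge\dots\ge y_{n-1}\ge0\}$. After $k(n-1)$ bisections by Maubach's rule \cite{maubach}, every piece lies in a cube of side $2^{-k}$. The map $y\mapsto(1-y_1,y_1-y_2,\dots,y_{n-1})$ takes this simplex onto our facet and is $2$-Lipschitz, so the images have diameter at most $2^{1-k}\sqrt n$. By Lemma \ref{error}, the resulting simplicial learner reaches accuracy $\epsilon$ with $n\log_2(\sqrt n/\epsilon)+O(n)$ labels. This is smaller than $2n\log_2(1/\epsilon)$ by an unbounded multiple of $n$ when $\epsilon\sqrt n\to0$.
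\end{remark}

\section{CONCLUSION}
For a random target and $\epsilon\ge n^{-1/2}$, the best simplicial learner uses $2n\log_2(1/\epsilon)\pm O(n)$ labels, and longest edge bisection attains this number. This is twice the number needed by a learner that does not preserve the simplex (see the appendix).

Our bounds do not match for $\epsilon$ far below $n^{-1/2}$. There we do not know the exact rate of the longest edge rule, nor whether every simplicial learner has to pay the additive $\frac12n\log_2n$ that appears in the bound for Maubach's rule. The lower bound also uses the orthogonality of the first $n$ queries, and we have not treated other starting simplices.

\section{Appendix}
\subsection*{Label bound for small diameters}
Once the simplex is smaller than the norm of the target, its vertices are no longer nearly orthogonal. A different potential shows that the algorithm still needs only half as many steps, on average, as Kearfott's bound allows.

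\begin{lemma}\label{tail}
Let $0<\delta<n^{-1/2}$, and let $J$ be the set of steps of longest edge bisection with $\delta<d_t\le n^{-1/2}$. Then
\[
\E|J|\le n\log_{4/3}\frac1{\delta\sqrt n}+O(n)\le2.41\,n\log_2\frac1{\delta\sqrt n}+O(n).
\]
\end{lemma}

\begin{proof}
Define $\psi:[0,1]\to[-3,1]$ by
\[
\psi(s)=
\begin{cases}
4s-3,& s\le3/4,\\
1+\log_{4/3}s,& s\ge3/4 .
\end{cases}
\]
This function is continuous, and $\psi(s)\ge4s-3$ by concavity of the logarithm. Also $s\psi'(s)\le1/\ln(4/3)$ for $s\ne3/4$.

Fix $w$. Let $X$ and $Y$ be independent vertices of $S_t$, chosen with probabilities $\lambda_i/\|w\|_1$, and let $\Theta_t$ be the mean of $\psi(\|X-Y\|^2/d_t^2)$. Step $t$ moves probability $\nu_t/2$ from each of $a$ and $b$ to $m_t$, where $\nu_t=\mu_t/\|w\|_1$. For $y\in S_t$, identity \eqref{median} shows that $\|m_t-y\|^2/d_t^2$ lies in the range where $\psi$ is linear, and so
\[
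\psi\Big(\frac{\|m_t-y\|^2}{d_t^2}\Big)\le\frac12\psi\Big(\frac{\|a-y\|^2}{d_t^2}\Big)+\frac12\psi\Big(\frac{\|b-y\|^2}{d_t^2}\Big)-1 .
\]
Updating the law of $X$, and then the law of $Y$, thus lowers the mean by at least $2\nu_t$. Changing the denominator from $d_t^2$ to $d_{t+1}^2$ then raises it by at most $2\log_{4/3}(d_t/d_{t+1})$. We sum over $J$, omitting the change of denominator after its last step. Since $\psi$ takes values in an interval of length $4$,
\begin{equation}\label{mass}
\sum_{t\in J}\nu_t\le2+\log_{4/3}\frac1{\delta\sqrt n}.
\end{equation}

We have $\|m_t-w^*\|\le d_t$ and $\|w^*\|\ge n^{-1/2}$. Hence
\[
\mu_t\,m_t\cdot w=\nu_t\|w\|^2\,\frac{m_t\cdot w^*}{\|w^*\|^2}\le\nu_t\|w\|^2\,(1+\sqrt n\,d_t).
\]
For each $j\ge0$, the steps with $(3/4)^{j+1}<nd_t^2\le(3/4)^j$ form a window, and Lemma \ref{window} shows that their $\nu_t$ add up to at most $1$. So $\sum_{t\in J}\nu_t\sqrt n\,d_t\le\sum_j(3/4)^{j/2}<8$. The lemma follows from \eqref{mass}, Lemma \ref{count} and $\E\|w\|^2=n$.
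\end{proof}

\subsection*{Comparison with an unrestricted learner}
The benchmark $n\log_2(1/\epsilon)+O(n)$ is given by elementary coordinatewise search. We include the argument for completeness and do not claim it as new.

After the first $n$ queries we may assume that $w^*$ is a probability vector. The label of $e_i-s(1,\dots,1)$ then compares $w_i^*$ with $s$. Trying $s=1/n,2/n,\dots$ places every coordinate in an interval of length $1/n$, using at most $\sum_i(nw_i^*+1)=2n$ queries. After $k\ge1$ further steps of binary search per coordinate, we have a nonnegative estimate within $2^{-k}/\sqrt n\le2^{-k}\|w^*\|$ of $w^*$. Its error is at most $2^{-k}$, and it was found with at most $(k+3)n$ labels.

\end{document}
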